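# The Round Complexity of Certified Unlearning in Decentralized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In decentralized federated learning, certified unlearning requires that the tuple of all local models after a deletion be indistinguishable from the tuple that retraining would produce. We determine how much communication this takes when the learner is ordinary decentralized SGD, with no added noise, and models are published with $b$ fractional bits. For small step sizes and every mixing matrix with spectral gap $p\le1/2$, the worst-case answer is $\Theta(b/p)$ rounds of model-sized messages. For the upper bound, a common correction followed by $O(b/p)$ ordinary gossip rounds certifies all local models jointly. It uses no noise and no training history, and it covers non-convex losses whose training ends at a nondegenerate minimum. The lower bound holds for every protocol, even one with unlimited computation and $2^d$ precomputed bits, where $d$ is the model dimension. Unlearning therefore cannot be accelerated as averaging can. On a ring of $N$ clients it takes $\Theta(bN^2)$ rounds, while the new minimizer can be computed to the same precision in $O(bN)$ rounds.

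**Index Terms:** Machine Unlearning, Decentralized Learning, Communication Complexity

## I. Introduction

In decentralized federated learning (DFL), clients alternate local stochastic gradient steps with averaging among neighbors [6]. When a client withdraws data, one would like to remove its influence without repeating the training run. Wu et al. [1] formalized this goal: the local models after unlearning must be *jointly* $(\epsilon,\delta)$-indistinguishable from those of decentralized SGD (DSGD) run on the retained data. They proposed a noisy Newton correction, followed by at most one round of fine-tuning. By their account, the earlier method PDUDT [5] uses 200 such rounds in its experiments.

We ask whether this certificate can be met without retraining, and how many rounds it needs. There are three obstacles.

**(1) Disagreement remembers the data.** The differences between local models record which samples were drawn recently. A correction shared by all clients leaves these differences intact, however much noise it contains.

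**(2) Retraining adds no noise.** The usual certificates compare two models that both receive Gaussian noise. Plain DSGD has a finitely supported output law, and the unlearner must reproduce that law.

**(3) Protocols can prepare.** Clients may store histories, Hessians or spare training runs, and may use accelerated gossip. A lower bound has to cover all of these.

**Our Contributions.** Let $p$ be the spectral gap and $b$ the number of fractional bits published.

- We show that a common correction followed by $O((b+\ln(1/\delta))/p)$ rounds of DSGD meets the joint certificate of [1] against unmodified retraining (Theorem 1). This number does not scale with the length of training.
- We prove that every protocol with model-sized messages needs $\Omega(b/p)$ rounds (Theorem 2). The bound holds for every mixing matrix with $p\le1/2$, already for well-conditioned strongly convex losses, and with $2^d$ bits of precomputation.
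- We show by a two-client example that the algorithm of [1] does not meet the joint certificate at any noise level (Proposition 1).

The results are asymptotic in the step size, and we have not optimized constants.

## II. Related Work

**Machine unlearning.** Newton corrections are due to Guo et al. [2] and Sekhari et al. [3], and gradient-descent corrections to Neel et al. [4]. These methods, and recent refinements such as [7], randomize the reference learner. Other work studies optimal utility [8] and storage [9], without a communication constraint.

**Decentralized unlearning and optimization.** The closest works are [1] and [5]. Both give algorithms, and we know of no earlier lower bound for the certificate of [1]. For decentralized optimization, the optimal dependence on the gap is $1/\sqrt p$ [10]. The multi-round lower bounds of [10], [11] restrict the operations that clients may perform, whereas ours does not.

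**The randomness of SGD.** Modeling SGD by a Gaussian is classical [12]. Hyland and Tople [13] proposed treating it as a Gaussian mechanism and tested the idea empirically. Quantitative Gaussian approximations such as [14] use the Wasserstein distance, which does not imply $(\epsilon,\delta)$-indistinguishability. For DSGD, [15] analyzes the stationary mean and variance, and [16] studies non-Gaussian local errors.

**Techniques.** Our upper bound tracks a displacement alongside a divergence, an idea from privacy amplification by iteration [17], [18]. Lemma 2 adapts the classical construction of asymptotic phase [19]. Our lower bound combines the spectral argument for inner products [20] with the method of guessing stored advice and applying a direct product bound [21]. We prove the forms we need.

## III. Problem Formulation

### A. Decentralized Learning

Client $i\in[N]$ holds a dataset $S_i$ of size $n_i$. Let $f_i$ be the average of the losses $F_i(\cdot,\xi)$ over $\xi\in S_i$, and let $f=\frac1N\sum_if_i$. For a network state $X=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, write
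$$\bar X=\tfrac1N\sum_ix_i,\qquad X^\perp=X-\mathbf 1\bar X,\qquad \|X\|^2=\tfrac1N\sum_i\|x_i\|^2,$$
where $\mathbf 1z=(z,\dots,z)$ is a *consensus state*.

All clients start at a fixed point $x_0$. In each iteration they draw independent uniform samples $\xi=(\xi_1,\dots,\xi_N)$ and apply
$$\Phi_\xi(X)=QX-\gamma G_\xi(X),\qquad G_\xi(X)_i=\nabla F_i(x_i,\xi_i).\tag{1}$$
For a sequence $\omega$ of sample tuples, $\Phi_\omega$ is the composed map. As in [1], training runs in exact arithmetic and ends at $X_K$. The published models are $[X_K]_b$, where $[\cdot]_b$ rounds each coordinate to the nearest multiple of $2^{-b}$.

**Assumption 1.** The mixing matrix $Q$ is symmetric, doubly stochastic and supported on the communication graph. Its norm on the vectors orthogonal to the all-ones vector is $1-p<1$. In the notation of [1], $p=1-\sqrt\rho$.

**Assumption 2.** Every loss satisfies $\|\nabla F_i\|\le L$ and $\|\nabla^2F_i\|\le\mu$, and has an $M$-Lipschitz Hessian.

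If the algorithms stay in a ball, the losses can be smoothly cut off outside it, so only bounds on a somewhat larger ball matter.

**Assumption 3.** There are a critical point $x_*$ of $f$, radii $0\le R_0<R_1$ and a time $t_0\ge0$ such that:

1. $\nabla^2f\succeq\lambda I$ within distance $R_1$ of $x_*$, where $\lambda>0$;
2. at time $t_0$, the gradient flow of $f$ from $x_0$ is within distance $R_0$ of $x_*$;
3. $\Psi:=\frac1N\sum_i\operatorname{Cov}_{\xi\in S_i}\big(\nabla F_i(x_*,\xi)\big)\succeq\sigma^2I$, where $\sigma>0$.

For strongly convex $f$, the first two conditions hold with $t_0=0$. The third says that the centered empirical Fisher matrix is nonsingular, which requires more than $d$ samples in total. The data need not be random.

### B. Decentralized Unlearning

A request removes $U_i\subsetneq S_i$, of size $m_i\ge0$, from each client. It may depend on the data but not on the training randomness. Its size is $\beta=\frac1N\sum_im_i/n_i$. Primes denote objects defined from the retained data, so $X_K'$ is the result of retraining.

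A *protocol* may store any information about the data and the training run before the request arrives. Stored models count toward its storage, but each client's own dataset is free. After the request there are $\mathsf R$ rounds. In each round, every client sends one message of $\mathsf w$ bits to all its neighbors. Each client then outputs a model in $(2^{-b}\mathbb Z)^d$. Local computation is unrestricted.

**Definition 1** ([1], with model space $(2^{-b}\mathbb Z)^d$). A protocol with joint output $Y$ is *$(\epsilon,\delta)$-certified* if, for every set $A$,
$$\mathbb P(Y\in A)\le e^\epsilon\,\mathbb P([X'_K]_b\in A)+\delta,\qquad \mathbb P([X'_K]_b\in A)\le e^\epsilon\,\mathbb P(Y\in A)+\delta .$$

## IV. Certified Decentralized Unlearning Framework

### A. Why a Common Correction Is Not Enough

**Proposition 1.** Suppose a protocol adds the same, possibly random, vector to every local model and then runs $\tau$ iterations of (1) on the retained data. There is a quadratic instance with $N=2$ and $d=1$, in which one client deletes $m$ of $n$ samples, with the following property. For every $\epsilon$, a certificate requires
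$$\delta\ge1-(1-m/n)^{J-\tau}$$
for all integers $J$ with $\tau\le J\le K$ and $\gamma4^{-J}\ge2^{1-b}$.

*Proof.* Take $F_i(x,\xi)=\frac12(x-\xi)^2$, and let $Q$ have second eigenvalue $\frac14+\gamma$. All samples of client 2 are $0$. At client 1, the retained samples are $\pm1$ and the deleted ones are $0$.

The difference $y=x_1-x_2$ obeys $y_{k+1}=y_k/4+\gamma\xi_{k,1}$ and is unaffected by the correction. So $y/\gamma$ is a base-4 expansion whose digits are the samples of client 1, most recent first. If two digit strings first differ at position $i\ge0$, their values of $y$ differ by at least $\gamma4^{-i}/3$. For $i<J$ this exceeds $2^{1-b}$, so the published states differ.

Retraining has no zero among its first $J$ digits. The protocol has one with probability $1-(1-m/n)^{J-\tau}$. ∎

### B. Unlearning by Correction and Gossip

Put $\ell=\ln(1/\delta)$, $B=b+10\ell$ and $\tau=\lceil2B/p\rceil$.

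**Algorithm 1** (with a correction rule $\Delta:\mathbb R^d\to\mathbb R^d$)

1. Compute $\bar X_K$ and $\Delta(\bar X_K)$, using a spanning tree for sums and broadcasts.
2. Every client adds $\Delta(\bar X_K)$ to its model.
3. Run $\tau$ iterations of (1) on the retained data, with fresh samples.
4. Publish the local models, rounded by $[\cdot]_b$.

Step 2 moves the average model, and the natural fluctuation of DSGD hides the error of that move. Step 3 rebuilds the disagreement from retained samples. We consider two rules.

**Newton rule.** Let $\Delta(x)=\nabla^2f(x)^{-1}(\nabla f(x)-\nabla f'(x))$. Since
$$\nabla f-\nabla f'=\frac1N\sum_i\frac1{n_i-m_i}\sum_{\xi\in U_i}\big(\nabla F_i(\cdot,\xi)-\nabla f_i\big),$$
this rule needs only the deleted samples and the stored values of $\nabla^2f$ and $\nabla f_i$ at $\bar X_K$.

**Descent rule.** From $x$, run $\lceil2\mu\ell/\lambda\rceil$ steps of gradient descent with step size $1/\mu$, once on $f'$ and once on $f$. Let $\Delta(x)$ be the first result minus the second. This rule stores only the local models.

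### C. Comparison to Previous Work

**1. Certificate.** The proof in [1] compares one client's model with a retrained model to which noise has also been added. We prove the joint statement of Definition 1. Proposition 1 shows that the algorithm of [1] does not satisfy it.

**2. Fine-tuning.** In [1], fine-tuning is optional and serves accuracy. Here the certificate depends on it, and Theorem 2 shows that no protocol can use asymptotically fewer rounds.

**3. Utility.** We add no noise. Any accuracy guarantee that retraining violates with probability $\alpha$ is violated by Algorithm 1 with probability at most $e^\epsilon\alpha+\delta$.

## V. Theoretical Results

### A. Upper Bound

Let
$$\Lambda=\max\Big\{2,d,N,\tfrac1p,L,\mu,M,\tfrac1\lambda,\tfrac1\sigma,R_1,\tfrac1{R_1-R_0},e^{\mu t_0}\Big\}.$$
The notation $O_*(\cdot)$ hides a fixed power of $\Lambda$, and $O(\cdot)$ hides an absolute constant. Throughout this subsection, Assumptions 1–3 hold and
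$$\delta\le\min\{\gamma,1/K\},\qquad \gamma K\ge t_0+10B/\lambda,\qquad \Lambda^c\sqrt\gamma\,B\ell^{3/2}\le1.\tag{2}$$
Here $c$ is a large absolute constant, chosen after all the hidden powers. In particular $\delta\le\gamma\le\Lambda^{-2c}$. Set $r=e^{-B}\le2^{-b}\delta^{10}$ and $T=\lceil4B/(\lambda\gamma)\rceil$. Then $\tau\le T\le K-\lceil t_0/\gamma\rceil$, and this remains true if $\lambda$ is halved.

Let $H=\nabla^2f(x_*)$ and $\Sigma=\frac1N\int_0^\infty e^{-tH}\Psi e^{-tH}dt$. Then
$$H\Sigma+\Sigma H=\Psi/N,\qquad \tfrac{\sigma^2}{2\mu N}I\preceq\Sigma\preceq\tfrac{L^2}{2\lambda N}I.\tag{3}$$
Let $Z\sim\mathcal N(x_*,\gamma\Sigma)$, and let $V_t=\Phi_\omega(\mathbf 1Z)$ for an independent sequence $\omega$ of $t$ sample tuples. We will show that the trained network is indistinguishable from $V_\tau$.

Unrolling (1) gives two facts. Every run from a consensus state has $\|X_k^\perp\|\le\gamma L/p$. Also, for $\omega$ of length $\tau$,
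$$z\mapsto\Phi_\omega(\mathbf 1z)-\mathbf 1z\ \text{ has supremum norm and Lipschitz constant }O_*(\gamma B).\tag{4}$$

We write $V\approx\hat V$ *with* $(\epsilon_1,\delta_1,r_1)$ if
$$\mathbb P(V\in A)\le e^{\epsilon_1}\mathbb P(\hat V\in A^{r_1})+\delta_1$$
for all closed sets $A$, and likewise with $V,\hat V$ exchanged. Here $A^{r_1}$ is the closed $r_1$-neighborhood of $A$. The following rules are immediate from the definition.

- A chain of relations with $(\epsilon_j,\delta_j,r_j)$ gives one with $(\sum\epsilon_j,\ e^{\sum\epsilon_j}\sum\delta_j,\ \sum r_j)$.
- Applying a $k$-Lipschitz map to both sides multiplies $r_1$ by $k$.
- A relation that holds conditionally on each value of a common random variable holds unconditionally.
- A coupling with $\mathbb P(\|V-\hat V\|>r_1)\le\delta_1$ gives $(0,\delta_1,r_1)$.

The first lemma shows that an SGD step nearly preserves the law of $Z$. Write $g_\xi(z)=\frac1N\sum_i\nabla F_i(z,\xi_i)$.

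**Lemma 1.**

(a) Let $\psi$ be $k$-Lipschitz with $\|\psi(x_*)\|\le a\sqrt\gamma$, where $a,k\le\Lambda^{-c/2}$. Then $Z+\psi(Z)\approx Z$ with $(O_*(a\sqrt\ell+k\ell),\delta^{10},0)$.

(b) Let $\xi$ be a sample tuple independent of $Z$. Let the maps $\psi_\xi$ have supremum norm and Lipschitz constant $O_*(\gamma^2)$. Then $Z-\gamma g_\xi(Z)+\psi_\xi(Z)\approx Z$ with $(O_*((\gamma\ell)^{3/2}),\delta^{10},0)$.

*Proof.* Write $Z=x_*+(\gamma\Sigma)^{1/2}U$ with $U$ standard Gaussian. In these coordinates each map has the form $u\mapsto u+v(u)$, where $\|v(0)\|\le1$ and $v$ is $\frac1{2d}$-Lipschitz. It is therefore a bi-Lipschitz bijection.

By change of variables, the density of the image divided by the standard Gaussian density is, for almost every $y$,
$$\mathbb E_\xi\exp\Big(\langle y,v(u)\rangle-\tfrac12\|v(u)\|^2-\ln\det(I+Dv(u))\Big),\qquad u+v(u)=y.\tag{5}$$
Both laws put mass at most $\delta^{10}$ outside the ball of radius $2(\sqrt d+\sqrt{20\ell})+1$. It suffices to bound the logarithm of (5) on this ball, where $\|y\|$ and $\|u\|$ are $O_*(\sqrt\ell)$.

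In case (a), $\|v(u)\|=O_*(a+k\sqrt\ell)$ and $\|Dv\|=O_*(k)$, which gives the claim.

In case (b), put $\alpha_\xi=-\Sigma^{-1/2}g_\xi(x_*)$ and $P_\xi=\Sigma^{-1/2}Dg_\xi(x_*)\Sigma^{1/2}$. Since $\|u-y\|=O_*(\sqrt\gamma)$, Taylor expansion gives
$$v(u)=\sqrt\gamma\,\alpha_\xi-\gamma P_\xi y+O_*(\gamma^{3/2}\ell),\qquad Dv(u)=-\gamma P_\xi+O_*(\gamma^{3/2}\sqrt\ell).$$
Up to an error $O_*((\gamma\ell)^{3/2})$, the exponential in (5) thus equals
$$1+\sqrt\gamma\langle y,\alpha_\xi\rangle+\gamma\Big(\tfrac12\langle y,\alpha_\xi\rangle^2-\tfrac12\|\alpha_\xi\|^2-\langle y,P_\xi y\rangle+\operatorname{tr}P_\xi\Big).$$
We have $\mathbb E\alpha_\xi=0$. With $P=\mathbb EP_\xi=\Sigma^{-1/2}H\Sigma^{1/2}$, equation (3) gives $\mathbb E\alpha_\xi\alpha_\xi^\top=P+P^\top$. So the terms of order $\sqrt\gamma$ and $\gamma$ both have mean zero. ∎

A DSGD step also creates disagreement. The next lemma replaces any state by a consensus state with almost the same future.

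**Lemma 2.** For every sequence $\omega=(\xi_0,\dots,\xi_{t-1})$ of sample tuples there is a map $\pi_\omega(X)=\bar X+\psi_\omega(X)$ such that, for all $X,\hat X$:

(a) $\|\Phi_\omega(\mathbf 1\pi_\omega(X))-\Phi_\omega(X)\|\le2(1-p/2)^t\|X^\perp\|$;

(b) $\|\psi_\omega(X)\|=O_*(\gamma\|X^\perp\|)$;

(c) $\|\psi_\omega(X)-\psi_\omega(\hat X)\|=O_*\big(\gamma\|X^\perp-\hat X^\perp\|+\gamma\|X^\perp\|\,\|X-\hat X\|\big)$.

*Proof.* Let $(X_k)$ be the run from $X$. For $D=(D_0,\dots,D_t)$ set $E_k(X,D)=G_{\xi_k}(X_k+D_k)-G_{\xi_k}(X_k)$. Consider the equation
$$D_k=-Q^kX^\perp-\gamma\sum_{j<k}Q^{k-1-j}E_j^\perp+\gamma\sum_{j=k}^{t-1}\mathbf 1\bar E_j.\tag{6}$$
We use the norms $|D|_\theta=\max_k\theta^{-k}\|D_k\|$ with $\theta_1=1-p/2$ and $\theta_2=1-p/4$. In either norm, the two sums define a linear map of $E$ of norm at most
$$\gamma\Big(\frac1{\theta-1+p}+\frac1{1-\theta}\Big)\le\frac{6\gamma}p.$$
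The map $D\mapsto E$ is $\mu$-Lipschitz and vanishes at $0$. As $\gamma\mu\le p/12$, the right side of (6) is a $\frac12$-contraction in $D$. Its fixed point satisfies $|D|_{\theta_1}\le2\|X^\perp\|$.

By (6), $D_{k+1}=QD_k-\gamma E_k$, so $(X_k+D_k)$ is a run with the same samples. It starts at $\mathbf 1(\bar X+\psi_\omega(X))$, where $\psi_\omega(X):=\gamma\sum_j\bar E_j$. This proves (a) and (b).

For (c), use hats for the objects built from $\hat X$. We have $\|X_k-\hat X_k\|\le(1+\gamma\mu)^k\|X-\hat X\|$, and the Lipschitz Hessian gives
$$\|E_k(X,D)-E_k(\hat X,D)\|\le M\sqrt N\,\|X_k-\hat X_k\|\,\|D_k\|.$$
Since $(1+\gamma\mu)\theta_1\le\theta_2$, it follows that
$$|E-\hat E|_{\theta_2}\le\mu|D-\hat D|_{\theta_2}+2M\sqrt N\,\|X^\perp\|\,\|X-\hat X\|.$$
Equation (6) gives $|D-\hat D|_{\theta_2}\le\|X^\perp-\hat X^\perp\|+\frac{6\gamma}p|E-\hat E|_{\theta_2}$. Solve these two inequalities for $|E-\hat E|_{\theta_2}$ and use $\|\psi_\omega(X)-\psi_\omega(\hat X)\|\le\frac{4\gamma}p|E-\hat E|_{\theta_2}$. ∎

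Next we show that training forgets its starting point.

**Lemma 3.** $X_K\approx V_T$ with $(0,\delta^8,r)$.

*Proof.* Start a second run $\hat X$ from $\mathbf 1Z$ at time $K-T$, using the same samples as the training run.

*Both averages stay near $x_*$.* The disagreement is $O_*(\gamma)$, so
$$\bar X_{k+1}=\bar X_k-\gamma\nabla f(\bar X_k)+\gamma w_k+O_*(\gamma^2),$$
where the $w_k$ are martingale differences of norm at most $2L$. Cut time into a first window of $\lceil t_0/\gamma\rceil$ steps and further windows of $\lceil1/(\mu\gamma)\rceil$ steps. Apply Azuma's inequality in each coordinate. Except with probability $2dK\delta^{10}$, every partial sum of $\gamma w_k$ from the start of a window is $O_*(\sqrt{\gamma\ell})$. By Grönwall's inequality, the average then follows the gradient flow in each window up to an error $O_*(\sqrt{\gamma\ell})$.

Put $\zeta=(R_1-R_0)/2$. By (2), this error is at most $\zeta(1-e^{-\lambda/\mu})$. Inside the ball of radius $R_1$, the flow shrinks the distance to $x_*$ by a factor $e^{-\lambda/\mu}$ in each later window. By induction, the distance is at most $R_0+\zeta$ at the end of every window, and at most $R_1$ at all times after the first window. The same argument applies to $\hat X$, since $\|Z-x_*\|\le\zeta$ except with probability $\delta^{10}$.

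*The runs contract.* The difference $D_k=X_k-\hat X_k$ satisfies $D_{k+1}=QD_k-\gamma A_kD_k$. Here $A_k$ is block diagonal, and its $i$-th block averages the sampled Hessian over the segment between the two models of client $i$. While both network averages are in the ball, the mean of these blocks has conditional expectation at least $(\lambda-O_*(\gamma))I$.

Put $u=\|\bar D_k\|$ and $y=\|D_k^\perp\|$. Expanding the square gives
$$\mathbb E_k\|D_{k+1}\|^2\le\big(1-2\lambda\gamma+O_*(\gamma^2)\big)u^2+4\gamma\mu uy+\big(1-p+O_*(\gamma)\big)y^2.$$
Since $4\gamma\mu uy\le\frac p2y^2+8\gamma^2\mu^2u^2/p$, this is at most $(1-\lambda\gamma)\|D_k\|^2$. So the expectation of $\|D_K\|^2$, restricted to the event that neither average leaves the ball, is $O_*(e^{-\lambda\gamma T})=O_*(r^4)$. By Markov's inequality,
$$\mathbb P(\|D_K\|>r)\le(4dK+1)\delta^{10}+O_*(r^2)\le\delta^8.\qquad∎$$

**Lemma 4.** $X_K\approx V_\tau$ with $(O_*(\sqrt\gamma B\ell^{3/2}),\delta^7,2r)$.

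*Proof.* Fix $t\ge\tau$. Write $V_{t+1}=\Phi_\omega(X)$ with $X=\Phi_\xi(\mathbf 1Z)$, where $\omega$ holds the *last* $t$ sample tuples. Condition on $\omega$.

We have $\bar X=Z-\gamma g_\xi(Z)$. As functions of $Z$, the state $X$ is 2-Lipschitz, and $X^\perp$ is $\gamma\mu$-Lipschitz with norm at most $\gamma L$. By Lemma 2(b,c), $\psi_\omega(X)$ has norm and Lipschitz constant $O_*(\gamma^2)$. Since $\xi$ is independent of $(Z,\omega)$, Lemma 1(b) gives $\pi_\omega(X)\approx Z$.

Apply $z\mapsto\Phi_\omega(\mathbf 1z)$ to both sides and use Lemma 2(a). This gives $V_{t+1}\approx V_t$ with
$$\big(O_*((\gamma\ell)^{3/2}),\ \delta^{10},\ 2\gamma L(1-p/2)^t\big).$$
Chain these relations for $\tau\le t<T$. There are $O_*(B/\gamma)$ of them, and their displacements sum to at most $(4\gamma L/p)e^{-B}\le r$. Lemma 3 completes the proof. ∎

Rounding removes the remaining displacement.

**Lemma 5.** Suppose $V\approx V_\tau$ with $(\epsilon_1,\delta_1,r_1)$, where $\epsilon_1\le1$ and $0<r_1=O_*(r)$. Then $[V]_b\approx[V_\tau]_b$ with $(\epsilon_1,\delta_1+\delta^8,0)$.

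*Proof.* Let $\partial$ be the set of states with some coordinate within $2\sqrt Nr_1$ of a rounding threshold.

Fix $\omega$ and all coordinates of $Z$ except the $l$-th. By (4), the $l$-th coordinate of each local model in $V_\tau$ increases in $Z_l$ with slope in $[\frac12,\frac32]$. The values of $Z_l$ that put it near a threshold therefore form intervals of length $O_*(r)$, spaced $\Omega(2^{-b})$ apart. The conditional density of $Z_l$ is unimodal and, by (3), bounded by $O_*(\gamma^{-1/2})$. A union bound over clients and coordinates gives
$$\mathbb P(V_\tau\in\partial)=O_*(r2^b+r\gamma^{-1/2})\le\delta^9.$$

Now let $A$ be a union of rounding cells. The $r_1$-neighborhood of its closure lies in $A\cup\partial$. The $r_1$-neighborhood of the closure of $A\setminus\partial$ lies in $A$. Applying the hypothesis to these two closed sets gives the two required inequalities. ∎

**Theorem 1.** Suppose Assumptions 1–3 and (2) hold. Let $\Delta$ be $L_\Delta$-Lipschitz within distance $R_1/2$ of $x_*$, and put
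$$s_\Delta=\big\|(\gamma\Sigma)^{-1/2}\big(x_*+\Delta(x_*)-x'_*\big)\big\|,$$
where $x_*'$ minimizes $f'$ over the ball of radius $R_1$ about $x_*$. Then Algorithm 1 is $(\epsilon,\delta)$-certified with
$$\epsilon=3s_\Delta\sqrt\ell+\Lambda^c\Big((\beta+L_\Delta)\ell+\sqrt\gamma\,B\ell^{3/2}\Big),$$
provided that $\epsilon\le1$.

*Proof.* *Step 1: the retained problem.* The sampling law of client $i$ changes by $m_i/n_i$ in total variation. Hence $\|\nabla f'-\nabla f\|\le2\beta L$ and $\|\nabla^2f'-\nabla^2f\|\le2\beta\mu$. Optimality of $x'_*$ gives $\langle\nabla f'(x'_*),x'_*-x_*\rangle\le0$, so strong convexity gives $\|x_*'-x_*\|\le2\beta L/\lambda$. Since $\beta\le\Lambda^{-c}$, the point $x'_*$ is interior and therefore critical.

It follows that $H'-H$ and $\Psi'-\Psi$ are $O_*(\beta)$. Subtracting the two versions of (3) shows that $\Sigma'-\Sigma=O_*(\beta)$. By Grönwall's inequality, the two gradient flows differ by $O_*(\beta)$ at time $t_0$. So the retained data satisfy Assumption 3 with $\lambda$, $\sigma$ and $R_1-R_0$ halved. The lemmas above thus apply to them, with the same $\tau$.

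*Step 2: reduction to a consensus start.* By Lemma 4 and (4), $\|\bar X_K-x_*\|<R_1/2$ except with probability $\delta^6$. At this cost we may compose $\Delta$ with the projection onto that ball, which makes it globally Lipschitz.

Put $C(X)=X+\mathbf 1\Delta(\bar X)$. Before rounding, the algorithm outputs $\tilde X=\Phi_{\omega'}(C(X_K))$, where $\omega'$ holds $\tau$ retained sample tuples. Both $C$ and $\Phi_{\omega'}$ are 2-Lipschitz, and $C$ preserves disagreement. Lemmas 4 and 2(a) therefore give
$$\tilde X\approx\Phi_{\omega'}(\mathbf 1Z_1),\qquad Z_1:=\pi_{\omega'}(C(V_\tau)),$$
with $(O_*(\sqrt\gamma B\ell^{3/2}),\delta^5,9r)$.

*Step 3: comparison of the starting points.* Condition on $\omega'$ and on the samples in $V_\tau$. By (4) and Lemma 2(b,c),
$$Z_1=Z+\Delta(x_*)+\psi(Z),$$
where $\|\psi(x_*)\|=O_*(\gamma B)$ and $\psi$ has Lipschitz constant $O_*(\gamma B+L_\Delta)$. We obtain the chain
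$$Z_1\approx\mathcal N(x_*+\Delta(x_*),\gamma\Sigma)\approx\mathcal N(x'_*,\gamma\Sigma)\approx\mathcal N(x'_*,\gamma\Sigma').$$

- The first link is Lemma 1(a). It holds with $(O_*(\sqrt\gamma B\ell+L_\Delta\ell),\delta^{10},0)$.
- In the second, the log-likelihood ratio has law $\mathcal N(s_\Delta^2/2,s_\Delta^2)$. It exceeds $s_\Delta^2/2+2s_\Delta\sqrt\ell\le3s_\Delta\sqrt\ell$ with probability at most $\delta^2$.
- The third is Lemma 1(a) for the map $z\mapsto(\Sigma'^{1/2}\Sigma^{-1/2}-I)(z-x_*)$, followed by a translation. It holds with $(O_*(\beta\ell),\delta^{10},0)$.

*Step 4: rounding.* Apply $z\mapsto\Phi_{\omega'}(\mathbf 1z)$ to this chain. With Step 2, it gives $\tilde X\approx V'_\tau$ with displacement $9r$. Lemma 4 for the retained data gives $X'_K\approx V'_\tau$. Apply Lemma 5 to both relations and chain the results. The first parameters sum to at most $\epsilon$, and the additive error is $O(\delta^2)\le\delta$. ∎

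**Corollary 1.** Under Assumptions 1–3 and (2), the following hold whenever the stated $\epsilon$ is at most 1.

(a) With the Newton rule, $\epsilon=O_*\big(\beta^2\sqrt{\ell/\gamma}+\beta\ell+\sqrt\gamma B\ell^{3/2}\big)$.

(b) With the descent rule, $\epsilon=O_*\big(\beta\ell+\sqrt\gamma B\ell^{3/2}\big)$. Each client stores $O(dB)$ bits, messages have $O(dB)$ bits, and the number of rounds is
$$\lceil2B/p\rceil+O(\mathrm{diam}\cdot\ell\mu/\lambda),$$
where $\mathrm{diam}$ is the diameter of the graph.

*Proof.* For the Newton rule, Step 1 gives $L_\Delta=O_*(\beta)$. Expanding $\nabla f'(x'_*)=0$ about $x_*$ gives $x'_*-x_*=\Delta(x_*)+O_*(\beta^2)$. Thus $s_\Delta=O_*(\beta^2/\sqrt\gamma)$.

For the descent rule, each gradient step is a $(1-\frac\lambda{2\mu})$-contraction of a ball about its minimizer, and this ball contains the one in Theorem 1. So $L_\Delta\le2\delta$ and $s_\Delta=O_*(\sqrt\gamma)$. Each step uses one sum and one broadcast along a breadth-first tree.

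Measured from $x_0$, all numbers involved have $O(\ell)$ integer bits. Keeping $O(B)$ fractional bits in stored models and messages changes $\tilde X$ by at most $r$, outside the exceptional event of Step 2. This only raises the displacement from $9r$ to $10r$. ∎

**Remark 1** (Class and client removal). Suppose the retained system satisfies Assumptions 1–3 and (2), possibly with a new mixing matrix. By Lemmas 4 and 5, a request of any size is then certified by broadcasting one draw from $\mathcal N(x'_*,\gamma\Sigma')$ and running that system's $\tau$ rounds. This requires computing $x'_*$ and $\Sigma'$.

### B. Lower Bound

Fix $Q$ satisfying Assumption 1 with $p\le1/2$. Every client has $n$ samples, where $2d$ divides $n$. One client deletes $m\le n/4$ samples, where $d$ divides $m$, so $\beta=m/(Nn)$. For a large absolute constant $C_0$, assume
$$C_0\ln\tfrac1\gamma\le b\le\frac{p}{N\sqrt\gamma},\quad n\ge C_0\frac{b^2}{p^2},\quad d\ge C_0\frac{\ln n}p,\quad \beta\ge C_0d\sqrt{\gamma\ln\tfrac1\gamma},\quad \gamma K\ge4.\tag{7}$$
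The condition on $\beta$ says that the deletion moves the minimizer farther than DSGD fluctuates.

By (7), each of $N,d,b,1/p$ is at most $\gamma^{-1/2}$. Below, $\tilde O(\cdot)$ hides a fixed power of $1/\gamma$. Such a factor is at most $2^{b/500}$ when $C_0$ is large. Put
$$\eta=2^{-b/3},\qquad W=\lceil2b/p\rceil,\qquad J=\lfloor b/(100p)\rfloor .$$

We construct losses for which the retrained models encode a long inner product between the gradients of one client and the Hessians of a neighbor. Each request gives an independent inner product, which defeats precomputation.

**Two clients.** In this subsection norms on $\mathbb R^N$ are Euclidean. Let $v\perp\mathbf 1$ be a unit eigenvector of $Q$ with eigenvalue $\pm(1-p)$. Label the clients so that $|v_2|\ge N^{-1/2}$. Since $1-Q_{22}=\mathbf e_2^\top(I-Q)\mathbf e_2\ge p(1-1/N)$, we may also assume $Q_{21}\ge p/N$.

**Requests.** Each sample $\xi$ of client 1 has a base point $u_\xi$. Each of the $2d$ signed coordinate vectors is used $n/(2d)$ times. For $j\in\{\pm1\}^d$, request $j$ deletes, for every $l$, a fixed set of $m/d$ samples whose base point has $l$-th coordinate $-j_l$. Put $\nu=m/(Nd(n-m))\ge\beta/d$. The retained base points then have mean $N\nu j$.

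**Losses.** Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[\frac12,\frac32]$ and is supported inside $(0,2)$. The functions $\chi_j(x)=\prod_l\chi(j_lx_l/\nu)$ have disjoint supports. Set $x_0=0$ and
$$F_1(x,\xi)=\tfrac12\|x-u_\xi\|^2-\eta\sum_j\chi_j(x)\sum_la_{j,l,\xi}\,x_l,$$
$$F_2(x,\xi)=\tfrac12\|x\|^2-\tfrac\eta2\sum_j\chi_j(x)\sum_lh_{j,l,\xi}\,x_l^2 .$$
All other clients have loss $\frac12\|x\|^2$. The coefficients $a_{j,l,\xi}$ and $h_{j,l,\xi}$ are independent and uniform on $[-1,1]$. They belong to the samples of clients 1 and 2, respectively. Everything else is public.

The first three derivatives of the perturbations are $\tilde O(\eta)\le\gamma$. So all losses are $\frac12$-strongly convex and 2-smooth, with 1-Lipschitz Hessian. Assumption 3 holds with $x_*=0$ and $\Psi=I/(dN)$. The iterates are bounded, so Assumption 2 holds after a cutoff.

A *history* is a list of $W$ distinct samples of client 1 and $W$ distinct samples of client 2. Given a request $j$, a history and a coordinate $l$, let $a,h\in[-1,1]^W$ collect the corresponding coefficients.

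**Lemma 6.** There is a $W\times W$ matrix $\mathcal M$ whose $J$ largest singular values have product at least $2^{-bJ/16}$, and for which the following holds. To each output, history and coordinate one can assign functions $q_1,q_2$, chosen without reference to the hidden coefficients. Call an output *consistent with request $j$* if its entries lie in $[-1,1]$ and some history satisfies
$$|h^\top\mathcal Ma+q_1(a)+q_2(h)|\le2^{-b/4}\tag{8}$$
in all $d$ coordinates. Then, for all values of the coefficients, retraining after request $j$ gives a consistent output with probability at least $24/25$.

*Proof.* *A good event.* Let $A=Q-\gamma I$ and $\theta=1-p/2$. The matrix $A$ has norm $1-\gamma$, and norm at most $\theta$ on $\mathbf 1^\perp$. Hence the retraining run stays within $O(\gamma)$ of the run with $\eta=0$.

In the latter run, the disagreement is $O(\gamma/p)=O(\sqrt\gamma)$. Each coordinate of the average is a weighted sum of independent variables in $[-1,1]$, with squared weights summing to at most $\gamma$. Its mean at time $k$ is $\nu j_l(1-(1-\gamma)^k)$. By Hoeffding's inequality and (7), except with probability $1/50$, all local models satisfy $\|x-\nu j\|_\infty\le\nu/2$ at times $K-W,\dots,K$. On this cube $\chi_j\equiv1$.

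Since $n\ge C_0b^2/p^2$, neither client repeats a sample in these $W$ steps, except with probability $1/50$. Assume both events, and take these samples as the history.

*The relation (8).* Renumber the times as $0,\dots,W$ and fix $l$. Let $z_k\in\mathbb R^N$ hold the $l$-th coordinates of the local models, and let $y_k$ be its second entry. Then
$$z_{k+1}=Az_k+\gamma w_k,\qquad w_k=(u_k+\eta a_k)\mathbf e_1+\eta h_ky_k\mathbf e_2,$$
where $u_k\in\{0,\pm1\}$ is determined by the history. Let $\varrho$ be the eigenvalue of $A$ on $v$, so $e^{-2p}\le|\varrho|\le\theta$. Since $\theta^W\le\eta^3$,
$$v^\top z_W=\gamma\sum_{k<W}\varrho^{W-1-k}v^\top w_k+\tilde O(\eta^3).\tag{9}$$

Unroll the recursion for $y_k$, and eliminate $\bar z_0$ using the recursion for $\bar z_W$. This gives
$$y_k=(1-\gamma)^{k-W}\bar z_W+\gamma\sum_{s<W}\Gamma_{ks}^\top w_s+\mathbf e_2^\top A^kz_0^\perp,\tag{10}$$
where
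$$\Gamma_{ks}=1_{\{s<k\}}A^{k-1-s}\mathbf e_2-\tfrac1N(1-\gamma)^{k-1-s}\mathbf 1 .$$
For $s<k$ we have $\Gamma_{ks}=A^{k-1-s}\mathbf e_2^\perp$. Thus, for all $k$ and $s$, $\|\Gamma_{ks}\|\le2$ and $\|\Gamma_{ks}\|\theta^s\le2\theta^k$.

Let $o=[z_W]_b$ be the published vector, and define
$$y_k^0=(1-\gamma)^{k-W}\bar o+\gamma\sum_s(\Gamma_{ks})_1u_s.$$
This depends only on the output and the history. By (10), $y_s=y_s^0+\tilde O(\eta+\theta^s)$. Substituting this back into (10) gives
$$y_k=y_k^0+\gamma\eta\sum_s\big((\Gamma_{ks})_1a_s+(\Gamma_{ks})_2h_sy_s^0\big)+\tilde O(\eta^2+\theta^k).$$

Insert this into (9) and replace $z_W$ by $o$. The total error is $\tilde O(\eta^3)$. The only term involving both $a$ and $h$ is
$$\gamma^2\eta^2v_2\,h^\top\mathcal Ma,\qquad \mathcal M_{ks}:=\varrho^{W-1-k}(\Gamma_{ks})_1 .$$
Divide by $\gamma^2\eta^2v_2$, and collect the other terms into $q_1(a)$ and $q_2(h)$. The error becomes $\tilde O(\eta)\le2^{-b/4}$, which proves (8).

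*Singular values.* The matrix $\mathcal M$ differs by a rank-one matrix from
$$\mathcal M^0_{ks}=\varrho^{W-1-k}1_{\{s<k\}}(A^{k-1-s})_{21}.$$
These entries vanish for $s>k-2$. Take the last $J+1$ rows $k$ and the columns $k-2$. The resulting submatrix is triangular, with diagonal entries of modulus at least $e^{-2pJ}Q_{21}\ge2^{-b/32}$.

The product of the $J+1$ largest singular values of $\mathcal M^0$ is at least the modulus of this minor. Also $\|\mathcal M^0\|\le W\le2^{b/32}$. By rank-one interlacing, the $i$-th singular value of $\mathcal M$ is at least the $(i+1)$-th of $\mathcal M^0$. The required product is therefore at least $2^{-b(J+2)/32}\ge2^{-bJ/16}$. ∎

A *rectangle* is an event that is the product of a set of coefficient arrays of client 1 and a set of coefficient arrays of client 2. The next lemma shows that the relations (8) rarely hold on a large rectangle.

**Lemma 7.** Fix $t$ distinct requests, with an output and a history for each. Let $\mathcal E$ be the event that all $td$ inequalities (8) hold. Every rectangle $\mathcal R$ satisfies
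$$\mathbb P(\mathcal E\cap\mathcal R)\le2^{td(2-b/16)}\,\mathbb P(\mathcal R)+2^{td(1-bJ/128)}.$$

*Proof.* Let $\Theta(a,h)$ be the expression inside the absolute value in (8). Consider the integral operator with kernel $e^{\mathrm i\vartheta\Theta(a,h)}$ between the $L^2$ spaces of $a$ and $h$. Its norm is at most 1. We claim that its norm is at most $2^{-bJ/64}$ when $|\vartheta|\ge2^{b/8}$.

The terms $q_1,q_2$ multiply by functions of modulus one, so they can be dropped. Suppose first that $a$ and $h$ are standard Gaussian. In one dimension, Plancherel's theorem bounds the norm of the kernel $e^{\mathrm i\kappa ah}$ by $|\kappa|^{-1/2}$, because the Gaussian density is at most $(2\pi)^{-1/2}$. The singular value decomposition of $\mathcal M$ writes our operator as a tensor product of such kernels. Its norm is thus at most
$$\big(2^{bJ/8}\,2^{-bJ/16}\big)^{-1/2}=2^{-bJ/32}.$$
The uniform density on $[-1,1]^W$ is at most $3^W$ times the Gaussian density. Returning to uniform coefficients therefore costs a factor at most $3^W\le2^{bJ/64}$. This proves the claim.

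Let $\vartheta$ be a centered Gaussian with standard deviation $2^{b/4}$. The indicator of $|\Theta|\le2^{-b/4}$ is at most $2\,\mathbb E_\vartheta e^{\mathrm i\vartheta\Theta}$. Using an independent copy $\vartheta_k$ for each inequality, we get
$$\mathbb P(\mathcal E\cap\mathcal R)\le2^{td}\,\mathbb E_\vartheta\Big|\mathbb E_{a,h}\Big[1_{\mathcal R}\prod_{k=1}^{td}e^{\mathrm i\vartheta_k\Theta_k}\Big]\Big|.$$

Each event $|\vartheta_k|<2^{b/8}$ has probability at most $2^{-b/8}$. So at least half of them occur with probability at most $2^{td(1-b/16)}$. In that case, bound the inner expectation by $\mathbb P(\mathcal R)$.

Otherwise, the claim applies to at least $td/2$ factors. The $\Theta_k$ involve disjoint coefficients, so the product kernel is a tensor product, of norm at most $2^{-tdbJ/128}$. This bounds the inner expectation, because $1_{\mathcal R}$ is a product of two functions of $L^2$ norm at most 1. ∎

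**Theorem 2.** Let $Q$ satisfy Assumption 1 with $p\le1/2$, and assume (7). Consider any randomized protocol that stores at most $2^d$ bits and is $(1,\frac14)$-certified for all the datasets and requests above. Then
$$\mathsf R\,\mathsf w=\Omega(db^2/p).$$
In particular, with messages of $O(db)$ bits, it needs $\Omega(b/p)$ rounds.

*Proof.* By Lemma 6 and Definition 1, the output for each request is inconsistent with probability at most $e/25+1/4<1/2$.

Fix the training indices and all coins so that, over the random coefficients, the expected fraction of requests with a consistent output is at least $1/2$. Then, with probability at least $1/3$, at least $t=2^d/4$ requests have consistent outputs.

Fix a value of the stored string and give it to every client. Fix also a set of $t$ requests. Run the protocol on each request with this string, whether or not it is the correct string for the data. Let clients 1 and 2 finally announce their outputs, or a failure symbol if an entry lies outside $[-1,1]$. This adds at most $4db$ bits per request.

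Clients 1 and 2 can simulate all other clients, whose data are public. We thus have a deterministic two-party protocol with at most $t(2\mathsf{Rw}+4db)$ bits. Its transcripts partition the coefficient space into rectangles. On each rectangle without a failure symbol, all $t$ outputs are fixed.

Apply Lemma 7 and sum over the rectangles. Then sum over the at most $n^{2Wt}$ choices of histories, $2^{4t}$ stored strings and $2^{4t}$ sets of requests. This gives
$$\frac13\le2^{8t}\,n^{2Wt}\Big(2^{td(2-b/16)}+2^{t(2\mathsf{Rw}+4db)}\,2^{td(1-bJ/128)}\Big).$$
By (7), $n^{2W}\le2^{db/100}$. So the first summand contributes less than $1/6$, and the second must contribute at least $1/6$. Taking logarithms,
$$2\mathsf{Rw}\ge dbJ/128-5db=\Omega(db^2/p).\qquad∎$$

The proof remains valid if every message reaches the whole network at once. The hard samples have long descriptions. This is necessary, since otherwise the clients could store each other's data.

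**Corollary 2.** Fix any $Q$ satisfying Assumption 1 with $p\le1/2$, and let $\gamma\to0$. With suitable absolute constants, take
$$n\asymp1/\gamma,\quad d\asymp p^{-1}\ln n,\quad \beta\asymp\gamma^{1/3},\quad \delta=\gamma^2,\quad K\asymp B/\gamma,$$
and any $b$ with $C_0\ell\ln N\le b\le\gamma^{-1/3}$. Allow messages of $\Theta(db)$ bits. On the family above, Algorithm 1 is $(o(1),\delta)$-certified in $O(b/p)$ rounds. Every $(1,\frac14)$-certified protocol storing at most $2^d$ bits needs $\Omega(b/p)$ rounds.

*Proof.* Here $\Lambda$ is polylogarithmic in $1/\gamma$ and $\mu/\lambda=O(1)$. Conditions (2) and (7) hold for small $\gamma$, and $B=O(b)$. Every entry of $Q^k$ is at least $1/N-(1-p)^k$, so $\mathrm{diam}\le1+p^{-1}\ln N$. Apply Corollary 1(b) and Theorem 2. ∎

On a ring with uniform weights, $p=\Theta(N^{-2})$, so unlearning takes $\Theta(bN^2)$ rounds. On the same instances, gradient descent along a spanning tree finds $x'_*$ to $b$ bits in $O(bN)$ rounds.

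## VI. Conclusion

The joint certificate for unmodified DSGD can be met without noise or training history, and its worst-case cost is $\Theta(b/p)$ rounds. Ordinary fine-tuning attains this cost, and neither acceleration nor $2^d$ bits of precomputation improves its order.

The results have definite limits. The upper bound needs a small step size and nondegenerate curvature and sampling noise. Like Definition 1, it concerns the final published models, and does not cover an observer who also sees messages or earlier models. The lower bound concerns unmodified DSGD and does not apply to a learner that adds its own noise. Large step sizes and degenerate minima remain open.

## References

[1] H. Wu, Y. Tao, A. Zhou, S. Chen, F. Dressler, and D. Yu, "Certified unlearning in decentralized federated learning," arXiv:2601.06436, 2026.

[2] C. Guo, T. Goldstein, A. Hannun, and L. van der Maaten, "Certified data removal from machine learning models," ICML, 2020.

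[3] A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh, "Remember what you want to forget: Algorithms for machine unlearning," NeurIPS, 2021.

[4] S. Neel, A. Roth, and S. Sharifi-Malvajerdi, "Descent-to-delete: Gradient-based methods for machine unlearning," ALT, 2021.

[5] J. Qiao et al., "PDUDT: Provable decentralized unlearning under dynamic topologies," ICML, 2025.

[6] X. Lian et al., "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," NeurIPS, 2017.

[7] C. Heinzler, K. Malihi, and A. Sanyal, "Less noise, same certificate: Retain sensitivity for unlearning," arXiv:2603.03172, 2026.

[8] M. Regehr, G. Kamath, and A. Lowy, "Near-optimal machine unlearning utility for smooth strongly convex losses," arXiv:2606.01527, 2026.

[9] Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, and A. Shetty, "The space complexity of learning-unlearning algorithms," arXiv:2506.13048, 2025.

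[10] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks," ICML, 2017.

[11] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

[12] S. Mandt, M. D. Hoffman, and D. M. Blei, "Stochastic gradient descent as approximate Bayesian inference," JMLR, 2017.

[13] S. L. Hyland and S. Tople, "An empirical study on the intrinsic privacy of SGD," arXiv:1912.02919, 2019.

[14] Z. Wang et al., "Constant-stepsize stochastic approximation: Finite-time convergence, Gaussian approximation, and tail bounds," arXiv:2602.13960, 2026.

[15] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[16] X. Li, Q. Lei, and W. B. Wu, "Beyond Gaussian calibration: Local inference in decentralized SGD," arXiv:2611.28370, 2026.

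[17] V. Feldman, I. Mironov, K. Talwar, and A. Thakurta, "Privacy amplification by iteration," FOCS, 2018.

[18] J. M. Altschuler and K. Talwar, "Privacy of noisy stochastic gradient descent: More iterations without more privacy loss," NeurIPS, 2022.

[19] N. Fenichel, "Asymptotic stability with rate conditions," Indiana Univ. Math. J., 1974.

[20] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," SIAM J. Comput., 1988.

[21] S. Aaronson, "Limitations of quantum advice and one-way communication," Theory of Computing, 2005.
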